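# Learning Correlations Online in Resource Allocation: Near-Tight Regret for Evenly Spaced Budget Levels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gupta, Zuo, Joe-Wong, Joshi and Yağan showed that known reward correlations reduce regret in online resource allocation, and proposed learning these correlations online as future work. We determine how much this can achieve. There are $K$ entities, $A$ evenly spaced budget levels, and a total budget $Q$ that must be respected in every round. Rewards in $[0,1]$ are unknown functions of an unobserved i.i.d. joint state with at most $M$ values. Up to polylogarithmic factors, the minimax regret over $T$ rounds is

$$\min\left\{K\sqrt{AT},\ \ K\sqrt T+\sqrt{KAT}+KA\sqrt M\right\}.$$

The upper bound holds for all parameters. The lower bound holds for $Q\ge KA/2$, $M\ge 2K$ and $T\ge A$. In this range, learning correlations eventually improves the standard rate $K\sqrt{AT}$ by a factor of $\sqrt{\min\{K,A\}}$ and no more, up to logarithms. The algorithm, which is not computationally efficient, rests on a structure theorem for near-optimal knapsack solutions. Even spacing cannot be dropped: for certain unevenly spaced levels and long horizons, regret of order $K\sqrt{AT}$ is unavoidable with at most $A$ states, even when the reward functions are known.

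## 1 INTRODUCTION

### 1.1 Background and Motivation

A company that divides its budget among products often faces market conditions common to all of them. A transmitter that divides power among channels may face a common source of interference. In both cases the decision-maker would like to solve

$$\max_{S=(a_1,\dots,a_K)}\ \mathbb E\Big[\sum_{k=1}^K f_k(a_k,X)\Big]\quad\text{subject to}\quad \sum_{k=1}^K a_k\le Q,\quad a_k\in\mathcal A, \tag{1}$$

where $X$ collects the hidden variables of all entities.

Gupta et al. [1] study the online version of (1) when the learner is given *pseudo-rewards*, which bound the conditional mean of one reward given another. Without this input, their algorithm reduces to the correlation-agnostic algorithm of [2]. They close by observing that several rewards are seen in each round, so correlations might be learned along the way.

There are two obstacles. The learner never sees the state, and never sees two levels of one entity in the same round. The budget also couples the entities, so testing one entity forces changes to others, and those changes may be expensive.

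### 1.2 Main Contributions

**The value of learning correlations.** Theorem 1 gives the rate in the abstract. In the range of its lower bound, correlations are of essentially no use for the first $AM$ rounds. The regret then stays nearly flat until it joins the lower curve $(K+\sqrt{KA})\sqrt T$.

**Continuous hidden states.** Theorem 2 covers any model whose reward sequences have short approximate descriptions. For unknown monotone functions of a common real state, it gives regret $\tilde O(K\sqrt T+\sqrt{KAT}+K^{5/4}A)$. This is nearly tight when $Q\ge KA/2$ and $T\ge K^{3/2}A$.

**Exploration under a hard budget.** For evenly spaced levels, Lemma 2 splits the arms of near-optimal allocations into two sets. One is small enough, in a weighted sense, to be sampled in the usual way. Arms in the other can be drawn independently across entities, and the budget can then be restored exactly at small cost.

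**The role of spacing.** Theorem 3 constructs unevenly spaced levels for which a single budget constraint removes the entire gain at long horizons.

### 1.3 Related Works

The correlated bandit algorithms of [1, 3] are given pseudo-rewards or reward functions. For general semi-bandits with $KA$ base arms and $K$ arms per action, the worst-case regret is of order $K\sqrt{AT}$ [4, 5].

The closest results use covariances, either known [6] or learned [7, 8, 9]. With covariance matrix $\Sigma$, the gap-free bound of [8] is

$$\tilde O\Big(\Big(T\sum_i\max_{S\ni i}\sum_{j\in S}\max\{\Sigma_{ij},0\}\Big)^{1/2}\Big).$$

This is still of order $K\sqrt{AT}$ when all covariances exceed a positive constant, which can happen with two states. Our bound improves on it in that case and also exploits nonlinear dependence.

Our estimator combines control variates [10] with doubly robust estimation [11]. Regret bounds in terms of prediction errors appear in [12]. The idea that most coordinates of a low-complexity vector are predictable from the others appears in Haussler's work [13].

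Additive combinatorics is used for offline knapsack proximity in [15, 16, 17], and the multiple-choice problem is studied in [18]. Those results locate an optimal solution, whereas we need to randomize around all near-optimal ones. We borrow divisor reduction from [14] and sumset arguments from [19, 20]. Theorem 3 uses convexity, in the spirit of Behrend [21], to obtain the disjoint actions used in the lower bound of [4].

## 2 PROBLEM SETUP

### 2.1 Online Resource Allocation with Unknown Correlations

Let $K,A\ge2$, and let $Q\ge0$ be an integer. Outside Section 5, $\mathcal A=\{0,\dots,A-1\}$. In round $t$ the learner chooses an allocation $S_t$ feasible for (1). It observes the $K$ rewards $f_k(a_{k,t},X_t)\in[0,1]$, where the states $X_t$ are i.i.d. Both the functions and the state distribution are unknown. The horizon $T$ and the model class are known.

A *base arm* is a pair $i=(k,a)$, with reward $R_{t,i}=f_k(a,X_t)$ and mean $\mu_i$. We identify an allocation with its set of arms and with its indicator vector. For a vector $u$ indexed by arms, write $u(S)=\sum_{i\in S}u_i$. The gap of an allocation and the regret are

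$$\Delta(S)=\max_{S'}\mu(S')-\mu(S),\qquad Reg(T)=\mathbb E\sum_{t\le T}\Delta(S_t).$$

Throughout, $C$ and $c$ denote positive absolute constants, $\ell=\lceil\log_2(4KAT)\rceil$, and $\delta=1/100$. The notation $\tilde O$ hides powers of $\ell$.

### 2.2 Hidden States of Low Complexity

**Definition 1 (Compressible class).** Let $h\ge1$ and $b\ge KA$. A class of instances is *$(h,b)$-compressible* if, for every $n$, there is a list of at most $\exp(hn+b)$ arrays in $[0,1]^{n\times KA}$ with the following property. Every reward array $(R_{t,i})_{t\le n}$ that the class can produce is entrywise within $K^{-1/2}$ of a listed array.

**Lemma 1.** *(a) Instances with at most $M$ states are $(1+\ln M,\ \ell MKA)$-compressible.*

*(b) Instances in which $X$ is real and each $f_k(a,\cdot)$ is monotone are $(C\ell,\ C\ell K^{3/2}A)$-compressible.*

*Proof.* Round rewards down to multiples of $1/s$, where $s=\lceil\sqrt K\rceil$. In (a), there are $M^n$ state sequences and $(s+1)^{MKA}$ rounded tables.

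In (b), each rounded function changes value at most $s$ times. The line therefore splits into at most $M'=KAs+1$ intervals on which all rounded functions are constant. There are at most $(M')^n$ sequences of intervals, and at most $2(M'+1)^s$ monotone tables per arm. ∎

## 3 PROPOSED ALGORITHM

We may assume $Q\le K(A-1)$. Add $K$ dummy entities, with known reward zero, to take up unused budget. The constraint becomes $\sum_k a_k=Q$. In the algorithm and its analysis, $K$ includes the dummies. This changes only constants.

### 3.1 Exploration within the Budget

**Lemma 2 (Exploration design).** *Let $u$ be any real vector indexed by arms, let $S^\circ$ maximize $u$ over feasible allocations, and let $\varepsilon>0$. Put*

$$F=\{S\text{ feasible}:u(S)\ge u(S^\circ)-\varepsilon\}.$$

*Call an arm active if it occurs in a member of $F$. The active arms can be split into rigid and free arms so that, for every $w\in\operatorname{conv}F$:*

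*(a) $\sum_{i\text{ rigid}}\sqrt{w_i}\le K+C\ell^2\sqrt{KA}$.*

*(b) If there are free arms, there is a random experiment with three steps.*

1. *A set $U$ of entities is drawn, with $\sigma_k:=\Pr(k\in U)\ge1/4$ for every $k$.*
2. *Given $U$, each entity in $U$ independently picks at most one of its free arms, picking $i$ with probability $\delta w_i$.*
3. *A feasible allocation $S$ of active arms is output.*

*The output satisfies $\mathbb E[u(S^\circ)-u(S)]\le3\varepsilon$, and it contains all the picks with probability at least $1-\exp(-3\ell)$.*

The proof is in the Appendix.

### 3.2 Learned Pseudo-Rewards

Consider a block of $n$ rounds, each playing the output of a fresh run of this experiment. Process the picks by round and, within a round, by entity. If a pick was not played, record its reward as zero.

Give each array in Definition 1 the weight $\exp(-z/2)$, where $z$ is its total squared error on the picks processed so far. For $i=(k,a)$, let $m_{t,i}$ be the weighted average of the entries $(t,i)$ just before entity $k$ is processed in round $t$. This forecast takes the place of a pseudo-reward.

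For squared loss on $[0,1]$, this forecaster loses at most $2\ln N$ more than the best of $N$ experts [22, Chapter 3]. Some listed array has loss at most $n$. Let $J_{t,i}$ indicate that $i$ is picked in round $t$, and let $L_i=\sum_tJ_{t,i}(R_{t,i}-m_{t,i})^2$. If all picks are played, then

$$\sum_iL_i\le L:=3(hn+b). \tag{2}$$

With $p_i=\delta w_i$ and $I_{t,k}=\mathbb 1\{k\in U\text{ in round }t\}$, we estimate $\mu_i$ by

$$\hat\mu_i=\frac1{n\sigma_kp_i}\sum_{t=1}^n\Big[I_{t,k}\,p_i\,m_{t,i}+J_{t,i}(R_{t,i}-m_{t,i})\Big]. \tag{3}$$

### 3.3 The Phased Algorithm

The algorithm stores an estimate $u_i$ and a confidence radius $c_i$ for each arm, initially $0$ and $1$. A new estimate replaces the stored one only if its radius is smaller.

Put $\alpha=K+\sqrt{hKA}$. For $\varepsilon=4K,2K,K,\dots$, run the following phase with block length

$$n=\big\lceil C_2\big(\ell^6\alpha^2/\varepsilon^2+\ell^3\sqrt{KAb}/\varepsilon\big)\big\rceil.$$

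Here $C_1$ and then $C_2$ are chosen as sufficiently large constants.

1. **Split.** Apply Lemma 2 to the current $u$ with tolerance $2\varepsilon$. Keep this vector, the set $F$ and the split fixed for all sampling in the phase.

2. **Rigid arms.** Let $w$ maximize $\sum_{i\text{ rigid}}\sqrt{w_i}$ over $\operatorname{conv}F$. Play $n$ independent members of $F$ with marginals $w$. Estimate each rigid arm by its sample mean (zero if unsampled), with radius $C_1\sqrt{\ell/(nw_i)}$.

3. **Free arms.** Let $\mathcal I$ be the set of free arms. While $\mathcal I$ is nonempty:
   - Let $w$ maximize $\sum_{i\in\mathcal I}\ln w_i$ over $\operatorname{conv}F$, and put $v=\sqrt{1+2L/|\mathcal I|}$.
   - Run a block as in Section 3.2.
   - Remove from $\mathcal I$ every arm with $L_i\le v^2$. Give it the estimate (3), with radius $C_1\ell\,\big(n^{-1/2}+v/(nw_i)\big)$.

By (2), each block in step 3 removes at least half of $\mathcal I$. So a phase has at most $\ell+1$ blocks, provided all picks are played.

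## 4 REGRET BOUNDS AND ANALYSIS

### 4.1 Main Results

**Theorem 1 (Minimax regret).** *Let $Reg^*$ be the minimax regret over instances with at most $M$ states, and put*

$$\mathcal R=\min\{K\sqrt{AT},\ K\sqrt T+\sqrt{KAT}+KA\sqrt M\}.$$

*(a) For all $Q$, $M$ and $T$, we have $Reg^*\le C\ell^6\mathcal R$.*

*(b) If $Q\ge KA/2$, $M\ge2K$ and $T\ge A$, then $Reg^*\ge c\,\mathcal R/\sqrt{\ln(2A)}$.*

**Theorem 2 (Upper bound for compressible classes).** *On an $(h,b)$-compressible class, the algorithm of Section 3 satisfies*

$$Reg(T)\le C\ell^5\big(K\sqrt T+\sqrt{hKAT}+\sqrt{KAb}\big).$$

*If (1) has a unique optimum and its smallest positive gap is $\Delta_{\min}$, then also*

$$Reg(T)\le C\ell^7\big((K^2+hKA)/\Delta_{\min}+\sqrt{KAb}\big).$$

**Corollary 1 (Monotone rewards).** *For unknown monotone functions of a common real state, the minimax regret is at most $C\ell^6(K\sqrt T+\sqrt{KAT}+K^{5/4}A)$. If $Q\ge KA/2$ and $T\ge KA$, it is at least $c(K\sqrt T+\sqrt{KAT})$.*

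### 4.2 Proof of the Upper Bounds

**The confidence intervals are valid.** For a rigid arm with $nw_i\ge24\ell$, Chernoff's bound gives at least $nw_i/2$ samples, and Hoeffding's inequality gives the stated radius. The failure probability is at most $3\exp(-3\ell)$. If $nw_i<24\ell$, the radius exceeds one.

For free arms, consider the idealized process in which the reward of every pick is observed. It agrees with the real process until some pick goes unplayed. Fix $i=(k,a)$, drop these indices, and put $z_t=R_t-m_t$. Then

$$n\sigma p(\hat\mu-\mu)=\sum_t(J_t-I_tp)z_t+p\sum_t(I_tR_t-\sigma\mu). \tag{4}$$

The last sum has i.i.d. centered terms. By Hoeffding's inequality, its absolute value is at most $\sqrt{3\ell n/2}$ except with probability $2\exp(-3\ell)$.

For the first sum, condition on the past, on $X_t$, on $U$, and on the picks of earlier entities. Then $z_t$ is fixed, and $J_t$ is Bernoulli with mean $I_tp$. This is where the independence in Lemma 2 is needed. Since $\exp(x-x^2)\le1+x$ for $|x|\le1/2$, iterated conditioning gives

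$$\mathbb E\exp\Big(\xi\sum_t(J_t-I_tp)z_t-\xi^2L_i\Big)\le1\qquad(|\xi|\le1/2).$$

Take $\xi=\pm1/(2v)$. Except with probability $2\exp(-3\ell)$, the first sum in (4) has absolute value at most $L_i/(2v)+6\ell v$. When $L_i\le v^2$, this gives the stated radius.

At most $KAT$ intervals are formed. So with probability at least $1-1/T$, all intervals are valid and all picks are played. Rounds after a failure contribute at most $K$ to the expected regret.

**Each phase resolves $F$.** Let $S\in F$. First-order optimality of the designs in steps 2 and 3 gives, respectively,

$$\sum_{i\in S\text{ rigid}}w_i^{-1/2}\le\sum_{i\text{ rigid}}\sqrt{w_i},\qquad \sum_{i\in S\cap\mathcal I}w_i^{-1}\le|\mathcal I|.$$

Also $v|\mathcal I|\le C\sqrt{KA(hn+b)}$. Sum the radii over the blocks and apply Lemma 2(a). At the end of the phase,

$$c(S)\le C\ell^3\big(\alpha/\sqrt n+\sqrt{KAb}/n\big)\le\varepsilon/8. \tag{5}$$

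**Exploration has small true gap.** We show by induction that each phase starts with

$$c(S)\le\tfrac14\max\{\varepsilon,\Delta(S)\}\quad\text{for every feasible }S. \tag{6}$$

This holds initially. Assume (6), let $S^*$ be optimal, and write $\hat\Delta(S)=u(S^\circ)-u(S)$. The inequality $\Delta(S^\circ)\le c(S^\circ)+c(S^*)$ forces $\Delta(S^\circ)\le\varepsilon$. Hence every $S$ with $\Delta(S)\le\varepsilon$ has

$$\hat\Delta(S)\le\Delta(S)+c(S)+c(S^\circ)\le2\varepsilon$$

and belongs to $F$. For these $S$, (5) gives (6) at $\varepsilon/2$. For the others, (6) persists because radii never increase.

Next, $\Delta(S)\le\hat\Delta(S)+c(S)+c(S^*)$ and (6) give

$$\Delta(S)\le\tfrac43\hat\Delta(S)+\tfrac23\varepsilon\quad\text{for every feasible }S. \tag{7}$$

By Lemma 2(b), every round of the phase therefore has expected gap at most $9\varepsilon$.

**Proof of Theorem 2.** A phase costs at most

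$$C\min\{\varepsilon T,\ \ell^7\alpha^2/\varepsilon+\ell^4\sqrt{KAb}\}\le C\ell^4(\alpha\sqrt T+\sqrt{KAb}).$$

There are $O(\ell)$ phases, since $n\ge K^2/\varepsilon^2$. This proves the first bound.

If the optimum is unique and $4\varepsilon<\Delta_{\min}$, then by (7) every active arm of a real entity belongs to the optimum. Such phases cost nothing. Summing over the earlier phases proves the second bound. ∎

**Proof of Theorem 1(a) and the upper bound in Corollary 1.** For semi-bandits with $d$ arms and $m$ arms per action, the algorithm of [5] has regret $O(\sqrt{mdT})$, which here is $O(K\sqrt{AT})$. Use it when the first term attains the minimum in $\mathcal R$. Otherwise $M\le T$, so $1+\ln M\le\ell$, and Theorem 2 applies with Lemma 1(a). For the corollary, use Lemma 1(b). ∎

### 4.3 Proof of the Lower Bounds

Let $\kappa=\lfloor K/2\rfloor$ entities have the rewards described below, and give the others reward zero. Since $Q\ge KA/2$, all level choices for these $\kappa$ entities are jointly feasible. The regret is therefore the sum of their individual regrets.

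We use the standard argument of [23]. Each entity has an independent, uniformly random *special* level. Fix an entity. Let $P_a$ be the law of the observations when its special level is $a$, and $P_0$ the law when it has none. Let $N_a$ count its plays of $a$. Suppose $\mathrm{KL}(P_0\|P_a)\le\gamma\,\mathbb E_0N_a$ and $\gamma T\le A/8$. Pinsker's and Jensen's inequalities give

$$\frac1A\sum_a\mathbb E_aN_a\le\frac TA+T\sqrt{\frac{\gamma T}{2A}}\le\frac{3T}4. \tag{8}$$

We also use the Bernoulli bound $\mathrm{kl}(\frac12,\frac12+\theta)\le4\theta^2$ for $\theta\le1/4$.

**(i) The term $K\sqrt T$.** Let $X$ be Bernoulli with mean $\frac12\pm\theta$, where $\theta=1/(8\sqrt T)$. Level 1 pays $X$, and all other levels pay $1/2$. The two laws of $(X_1,\dots,X_T)$ have KL divergence at most $16\theta^2T=1/4$, so their total variation distance is below $1/2$. Every level costs $\theta$ under one of the two signs. The two regrets thus sum to at least $\kappa\theta T/2\ge cK\sqrt T$.

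**(ii) The term $\sqrt{KAT}$, for $T\ge KA$.** Put $\theta=\sqrt{\kappa A/(32T)}$. The state is a pair $(j,s)$ with independent coordinates. Here $j$ is uniform on $\{1,\dots,\kappa\}$, and $s=1,2,3$ with probabilities $\frac12-\theta,\ \theta,\ \frac12$.

Entity $k$ pays $1$ if $j>k$ and $0$ if $j<k$. If $j=k$, its special level pays $\mathbb 1\{s\ge2\}$ and its other levels pay $\mathbb 1\{s=3\}$. There are at most $2K$ states, and all rewards are monotone in their lexicographic order.

Reveal $j$ to the learner. Only entity $j$ has a reward that depends on $s$, so (8) applies with $\gamma=4\theta^2/\kappa$. Each wrong level costs $\theta/\kappa$. The total regret is at least $\theta T/4\ge c\sqrt{KAT}$.

Constructions (i) and (ii) prove the lower bound in Corollary 1.

**(iii) The cost of learning the functions.** Let $T_0=\min\{T,\lfloor AM/(1024\ln A)\rfloor\}$.

First suppose $T_0\ge A$, and put $\theta=\sqrt{A/(32T_0)}$. Let $X$ be uniform on $M$ states. Draw all entries $f_k(a,x)$ independently, as Bernoulli variables of mean $\frac12+\theta$ at the special level and $\frac12$ elsewhere. Reveal the states. Each observation is then either a fresh entry or a known one, so (8) applies at horizon $T_0$ with $\gamma=4\theta^2$.

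The true mean of a level is the average of its $M$ entries. The largest excess of a true mean over its nominal value, among an entity's levels, has expectation at most $\sqrt{\ln A/(2M)}\le\theta/8$. The average regret is therefore at least

$$\kappa T_0(\theta/4-\theta/8)\ge cK\sqrt{AT_0}.$$

If $T_0<A$, let the special level always pay $1$ and the others $0$. It is played in round $t\le A$ with probability at most $t/A$. The regret is at least $\kappa(A-1)/2$.

In both cases the regret is at least

$$cK\sqrt{A(T_0+1)}\ge c'K\sqrt{A\min\{T,AM\}/\ln(2A)}.$$

For $T\le AM$, this proves Theorem 1(b). For $T>AM$, take the largest of the bounds (i), (ii) and (iii). ∎

### 4.4 Discussion on the Regret Bound

**Three regimes.** Under the conditions of Theorem 1(b), and ignoring logarithms:

| Horizon | Minimax regret |
|---|---|
| $A\le T\le AM$ | $K\sqrt{AT}$ |
| $AM\le T\le AM\min\{K,A\}$ | $KA\sqrt M$ |
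| $T\ge AM\min\{K,A\}$ | $(K+\sqrt{KA})\sqrt T$ |

**Many entities give the full-information rate.** For $K\ge A$, the last rate is $K\sqrt T$. By construction (i), this cannot be improved even if the learner knows the functions and sees every state.

**Marginal distributions do not suffice.** Take Bernoulli rewards of means $\frac12$ and $\frac12+\theta$ at ordinary and special levels, with $\theta=\sqrt{A/(32T)}$. If these rewards are independent, (8) gives regret $cK\sqrt{AT}$. The same marginals can be realized with three states. So no guarantee that depends only on the marginals can recover Theorem 1.

## 5 UNEVENLY SPACED BUDGET SETTING

**Theorem 3.** *For all $K\ge2$ and $A\ge4$, there are a set $\mathcal A$ of at most $A$ integer levels, a budget $Q$, and reward functions on at most $A$ states with the following property. For $T\ge2000K^4A^7$, every learner, even one that knows the functions, has regret at least $cK\sqrt{AT}$ under some state distribution.*

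*Proof.* Put $s=\lfloor A/2\rfloor$, $\kappa=K-1$ and $Q=\kappa s+s+1$. The *small* levels are $1,\dots,s$. The *large* levels are $Q-\kappa y$ for $1\le y\le s$. Let the state lie in $\mathbb F_2^r$, where $s<2^r\le2s$, and choose distinct nonzero linear forms $\chi_1,\dots,\chi_s$ with values in $\{0,1\}$. Define

$$\varphi(x)=\frac{4sx-x^2}{24\kappa s^2}\in\Big(0,\frac1{8\kappa}\Big]\qquad(1\le x\le s).$$

Each entity $k<K$ pays $\varphi(x)+\chi_x(X)/2$ at small level $x$, and zero at large levels. Entity $K$ pays $1/4-\kappa\varphi(y)$ at level $Q-\kappa y$, and zero at small levels.

Under the uniform state distribution $P_0$, each allocation $S^y=(y,\dots,y,Q-\kappa y)$ has mean $K/4$. An allocation that gives some entity the wrong type of level loses at least $1/8$. Any other feasible allocation $(x_1,\dots,x_\kappa,Q-\kappa y)\ne S^y$ has $\sum_kx_k\le\kappa y$, and loses

$$\frac{(4s-2y)\sum_k(y-x_k)+\sum_k(x_k-y)^2}{24\kappa s^2}\ge\frac1{24\kappa s^2}.$$

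We may assume that the regret under $P_0$ is at most $\kappa\sqrt{sT}$. The expected number of rounds outside $\{S^1,\dots,S^s\}$ is then at most $24\kappa^2s^{5/2}\sqrt T\le T/(20s)$. Choose $y$ so that $S^y$ is played at most $T/s$ times in expectation.

Let $P_y$ have density $1+2\theta(2\chi_y-1)$ with respect to $P_0$, where $\theta=\sqrt{s/(64T)}$. For $x\ne y$, the bit $\chi_x$ remains fair, so playing $S^x$ gives no information. Any other round contributes at most $4\theta^2$ to the KL divergence. The total divergence is at most $1.05/16$, so the total variation distance is below $1/5$.

Under $P_y$, the learner therefore spends at least $T/4$ rounds in expectation on the allocations $S^x$ with $x\ne y$. Each costs at least $\kappa\theta/2$, for a total of $\kappa\sqrt{sT}/64$. ∎

## 6 CONCLUDING REMARKS

With evenly spaced levels and a hidden state of low complexity, correlations can be learned online and used without ever exceeding the budget. Theorem 1 identifies the gain up to logarithmic factors.

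Our bounds are information-theoretic: the algorithm uses an exponentially large list, and its constants and logarithmic factors are large. An efficient algorithm remains open, as do the exact rates for $M<2K$ and for budgets much smaller than $KA$.

## APPENDIX: PROOF OF LEMMA 2

We find a modulus $g$ such that few arms change the budget by a non-multiple of $g$. If many arms change it by a multiple of $g$, their sums contain a long progression. This lets us correct budget errors cheaply.

### A.1 The Split and Part (a)

Subtract a constant from each entity's entries of $u$ so that the arms of $S^\circ$ have $u_i=0$. For $i=(k,a)$, define the *displacement* $d_i=a-S^\circ_k$.

A *selection* is a set of arms in distinct entities. It defines an allocation by using $S^\circ$ elsewhere. A selection $Y$ is feasible exactly when $d(Y)=0$, and then $u(Y)\le0$.

A *cell* is a set of active arms of one entity. For a collection $\mathcal C$ of disjoint cells, let $\mathcal C_k$ be its cells in entity $k$, and put

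$$\Phi(\mathcal C)=\max_{w\in\operatorname{conv}F}\ \sum_k\Big(\sum_{E\in\mathcal C_k}\sqrt{w(E)}\Big)^2.$$

For $g\mid g'$, form $\mathcal C(g,g')$ from the active arms with $g\mid d_i$ and $g'\nmid d_i$, grouped by entity and by $d_i\bmod g'$.

Let $\Lambda=10^4\ell^2$, and start with $g=1$. While some multiple $g'$ of $g$ satisfies

$$g<g'\le A\quad\text{and}\quad\Phi(\mathcal C(g,g'))\le\Lambda(g'-g),$$

replace $g$ by $g'$. There are at most $\ell$ replacements. The final $g$ satisfies

$$\Phi(\mathcal C(g,gp))>\Lambda g(p-1)\qquad(p\ge2,\ gp\le A). \tag{9}$$

Each active arm with $g\nmid d_i$ appears in exactly one replacement. Taking $w$ to be the indicator of $S$ and summing over the replacements gives

$$|\{i\in S:g\nmid d_i\}|\le\Lambda(g-1)\qquad(S\in F). \tag{10}$$

A cell modulo $g'$ has at most $2A/g'$ arms. By Cauchy–Schwarz within cells and then across entities, the arms of one replacement satisfy

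$$\sum_i\sqrt{w_i}\le\sqrt{2A/g'}\,\sqrt{K\Lambda g'}=\sqrt{2\Lambda KA}.$$

Let $G$ be the set of active arms with $d_i\ne0$ and $g\mid d_i$, and let $\mathcal C_G$ be its partition into singletons. Active arms outside $G$ are rigid. If $\Phi(\mathcal C_G)\le\Lambda^2A$, declare $G$ rigid too, which adds at most $\Lambda\sqrt{KA}$ to the sum in (a). Otherwise declare $G$ free. The arms of $S^\circ$ contribute at most $K$, so (a) holds in both cases.

From now on assume $\Phi(\mathcal C_G)>\Lambda^2A$. Put $D=\max_{S\in F}\sum_{i\in S\cap G}|d_i|$. Within one entity, $\sum_{i\in G}1/|d_i|\le2\ell/g$. Cauchy–Schwarz then gives $\Phi(\mathcal C_G)\le2\ell D/g$, so

$$\Lambda gA\le\delta D. \tag{11}$$

### A.2 Correcting the Budget Exactly

A *price* is a vector $\rho\ge0$ on $G$ with $\rho(S\cap G)\le1$ for every $S\in F$. A *family* consists of sets $B_k\subseteq G$, where $B_k$ contains only arms of entity $k$. Its price is $\sum_k\max_{i\in B_k}\rho_i$, with empty sets contributing zero.

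**Lemma 3.** *Let $\rho$ be a price and $V$ a set of entities. Let $\mathcal C$ consist of cells inside $G$, at most $q$ per entity, and let $0<\phi\le\Phi(\mathcal C)-q|V|$. There is a family outside $V$ with $\sum_k|B_k|\ge\phi/4$, in which the arms of each $B_k$ lie in distinct cells and each have price at most $4\ell|B_k|/\phi$.*

*Proof.* Let $w$ attain $\Phi(\mathcal C)$. Each entity contributes at most $q$, so those outside $V$ contribute at least $\phi$.

Represent each cell by its cheapest arm, and sort the representatives of entity $k$ by price. Put $\tau=4\ell/\phi$. Let $j_k$ be the largest $j$ whose $j$th price is at most $\tau j$, or zero if there is none. Let $B_k$ consist of the first $j_k$ representatives.

The first $j_k$ cells have $\sum\sqrt{w(E)}\le\sqrt{j_k}$. The reciprocal prices of the remaining cells sum to at most $\ell/\tau$. By Cauchy–Schwarz, those cells have $(\sum\sqrt{w(E)})^2\le(\ell/\tau)\sum_iw_i\rho_i$, where $i$ ranges over the entity's arms in $G$. Since $\sum_{i\in G}w_i\rho_i\le1$,

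$$\phi\le2\sum_kj_k+2\ell/\tau=2\sum_kj_k+\phi/2.\qquad∎$$

We use **Kneser's theorem** [24, Chapter 4] in the following form. Let $Y_1,\dots,Y_n\subseteq\mathbb Z_N$ contain $0$, and let the stabilizer of their sum be $p\mathbb Z_N$, where $p\mid N$. Then the sum meets at least $1+\sum_k(|Y_k\bmod p|-1)$ classes modulo $p$.

The sum contains $p\mathbb Z_N$, because it contains $0$. If $p\ge2$, it misses some class, so

$$\sum_k(|Y_k\bmod p|-1)\le p-2. \tag{12}$$

**Lemma 4.** *Let $\rho$ be a price and let $|V|\le\Lambda(g-1)$. There are a family outside $V$ of price at most $\delta/4$, and a multiple $x_0$ of $g$, such that every multiple of $g$ in $[x_0-A,x_0+A]$ is the displacement of a selection from the family.*

*Proof.* **Step 1: a common divisor.** Apply Lemma 3 to $\mathcal C_G$ with $q=A/g$ and $\phi=\Lambda^2A/2$. Keep whole sets $B_k$ with between $\ell\Lambda A$ and $\ell\Lambda A+A$ arms in total. This *main family* has price at most $16\ell^2/\Lambda$.

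Start with $m=1$. Whenever some $p\ge2$ leaves fewer than $\Lambda A$ remaining arms with $gmp\nmid d_i$, delete those arms and replace $m$ by $mp$. Some arm survives any $\ell$ such steps, and its displacement is a nonzero multiple of $gm$. As $2^\ell>A$, the process stops earlier, with $gm<A$. Now, for every $p\ge2$, at least $\Lambda A$ main arms have $gmp\nmid d_i$.

For each divisor $p\ge2$ of $m$, apply Lemma 3 to $\mathcal C(g,gp)$ with $q=p-1$ and $\phi=\Lambda(p-1)$. This is allowed by (9). Call the result the *$p$-family*.

**Step 2: disjoint groups.** Assign the entities independently and uniformly to $2\ell$ groups. Consider any entity weights in $[0,q]$ with total at least $\Lambda q/4$. By Chernoff's bound, every group receives weight at least $4q$, except with probability $2\ell\exp(-\Lambda/(64\ell))$. A union bound over at most $2A$ weight vectors gives a partition in which every group contains:

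- for every $p\ge2$, at least $4A$ main arms with $gmp\nmid d_i$ (all $p\ge A$ give the same condition);
- for every divisor $p\ge2$ of $m$, at least $p-1$ arms of the $p$-family.

**Step 3: a progression with difference $gm$.** For $j=1,\dots,4$, let $Z_j$ be the set of values $d(Y)/(gm)$ over selections $Y$ of main arms in group $j$.

For $2\le p\le2A$, a class modulo $p$ contains at most $3A/p$ of one entity's values $d_i/(gm)$. So the entities of a group together have at least $p$ nonzero classes. This contradicts (12) for every such $p$. Hence $Z_j$ meets every class modulo every $N\le2A$. In particular, $|Z_j|\ge2A$.

The *span* of a finite integer set is its maximum minus its minimum. Its *holes* are the missing integers in between. Suppose $Z$ meets every class modulo $N$ and $Y$ has span $N$. Then $|Z+Y|\ge|Z+\{0,N\}|\ge|Z|+N$, so $Z+Y$ has no more holes than $Z$.

Order the spans of the $Z_j$ as $s_1\le s_2\le s_3\le s_4$. Adding one entity at a time shows that $Z_1+Z_3$ and $Z_2+Z_4$ together have at most $H=s_1+s_2+2-4A$ holes.

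Translate these two sets to start at zero. Their spans are both at least $H$ and sum to $s=s_1+s_2+s_3+s_4$. Every integer in $[H,s-H]$ has at least $H+1$ representations as a sum from the two enclosing intervals, and the holes spoil at most $H$ of them. Moreover, $s-2H\ge8A-4\ge6A$.

Thus the main arms in the first four groups realize every multiple of $gm$ within $3Agm$ of some multiple $x_0$ of $gm$.

**Step 4: the remaining residues.** Start with $p=m$. While $p\ge2$, take a fresh group and a minimal collection of its $p$-family sets with at least $p-1$ arms. This uses at most $p-1$ entities and has price at most $8\ell/\Lambda$. By (12), the values $d(Y)/g$ of its selections contain, modulo $p$, a subgroup $p'\mathbb Z_p$ with $p'$ a proper divisor of $p$. Continue with $p'$.

There are at most $\ell$ steps, using at most $2m$ entities in total. Together their selections realize every value of $d(Y)/g$ modulo $m$, with $|d(Y)|\le2mA$.

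Given a target multiple of $g$ within $A$ of $x_0$, first match it modulo $gm$ with these entities. The remainder lies within $A+2mA\le3Agm$ of $x_0$, so Step 3 supplies it. The total price is at most $24\ell^2/\Lambda\le\delta/4$. ∎

### A.3 Rewards of Free Arms Are Nearly Linear

Choose $\lambda$ to minimize the nonnegative, convex, piecewise linear function

$$P(\lambda)=\max\{u(Y)-\lambda d(Y):S\in F,\ Y\subseteq S\cap G\},$$

and write $P$ for its minimum. Put

$$r_i=u_i-\lambda d_i,\qquad \Gamma=\max\Big\{\varepsilon,\ \max_{S\in F}\sum_{i\in S\cap G}|r_i|\Big\}.$$

We extend $r$ and $d$ linearly to fractional vectors.

Fix an allocation attaining $D$. Let $Z^+$ and $Z^-$ be its arms in $G$ with positive and negative displacement. By (10) and (11), each has $|d(Z^\pm)|\ge(1-\delta)D/2$. Let $\zeta_k=|d_i|/D$ if entity $k$ has an arm $i$ in $Z^+\cup Z^-$, and $\zeta_k=0$ otherwise.

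For any entity weights $\pi\ge0$ of total at most one,

$$\rho_i=\tfrac14\big(|r_i|/\Gamma+|d_i|/D+\pi_k+\zeta_k\big),\qquad i=(k,a),$$

is a price. For any $V$ with $|V|\le\Lambda(g-1)$, Lemma 4 gives a family, on a set $W$ of entities disjoint from $V$, such that:

- **(P1)** Its selections realize all multiples of $g$ within $A$ of $x_0$. Each has $\sum|r_i|\le\delta\Gamma$, and $|x_0|\le\delta D$.
- **(P2)** The parts of $Z^+$ and $Z^-$ outside $V\cup W$ each have absolute displacement at least $D/3$.
- **(P3)** $\pi(W)\le\delta$.

For (P2), removing $W$ loses at most $\delta D$, and by (11) so does removing $V$.

**Lemma 5.** $\Gamma\le2\varepsilon$.

*Proof.* Let $N$ be a selection on $V$ with $g\mid d(N)$. Let $y\ge0$ be supported on arms of $G$ outside $V\cup W$, with mass at most $1/2$ per entity. We first show that

$$|d(N)+d(y)|\le\delta D\quad\Longrightarrow\quad r(N)+r(y)\le7\delta\Gamma. \tag{13}$$

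Add to $y$ at most $6\delta$ times the indicator of one of the parts in (P2), obtaining $y'$ with $d(N)+d(y')=-x_0$. Then $r(y')\ge r(y)-6\delta\Gamma$, and $y'$ has mass at most one per entity.

The nonnegative vectors on these arms with mass at most one per entity form a product of simplices. On its slice $d=d(y')$, the maximum of $r$ is attained on an edge of the product. The endpoints of that edge are selections differing in one entity. The better endpoint $Y$ has $r(Y)\ge r(y')$ and $|d(Y)-d(y')|\le A$.

By (P1), $N\cup Y$ extends to a selection of displacement zero, losing at most $\delta\Gamma$ in $r$. That selection has $r=u\le0$, which proves (13).

Since $\lambda$ is a minimizer, there are sets attaining $P$ with nonnegative and with nonpositive displacement. Their arms all have $r_i\ge0$. A convex combination $x$ of their indicators has $d(x)=0$ and $r(x)=P\le\Gamma$. Take $V=N=\emptyset$ and

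$$\pi_k=\tfrac12\sum_{i\text{ in entity }k}x_i\big(r_i/\Gamma+|d_i|/D\big).$$

Let $y$ be $x/2$ restricted to entities outside $W$. By (P3), $|d(y)|\le\delta D$ and $r(y)\ge P/2-\delta\Gamma$. So (13) gives $P\le16\delta\Gamma$.

Now take any $S\in F$. Let $N$ be its arms with $g\nmid d_i$, and let $V$ be their entities. Since $d(S)=0$, we have $g\mid d(N)$. By (10) and (11), we may apply (13) with $y=0$, obtaining $r(N)\le7\delta\Gamma$. Since $r(S)=u(S)\ge-\varepsilon$, it follows that $r(S\cap G)\ge-\varepsilon-7\delta\Gamma$. Therefore

$$\sum_{i\in S\cap G}|r_i|\le2P-r(S\cap G)\le\varepsilon+39\delta\Gamma.$$

Hence $\Gamma\le\varepsilon+0.39\,\Gamma$. ∎

### A.4 Part (b)

Take $V=\emptyset$. For every probability vector $\pi$, some family satisfies (P1) to (P3). By the minimax theorem, there is a distribution over families satisfying (P1) and (P2) with $\Pr(k\in W)\le\delta$ for every $k$.

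Draw such a family. Assign each entity outside $W$, by an independent fair coin, either to $U$ or to a reserve. Then $\sigma_k\ge1/4$. Draw the picks as in the statement.

The total absolute displacement of the picks has mean at most $D/100$. The reserve's share of each of $Z^+$ and $Z^-$ has mean absolute displacement at least $D/6$. Given the family, each of these is a sum of independent terms in $[0,A]$, and $D/A\ge100\Lambda$ by (11). By Chernoff's bound, with probability at least $1-\exp(-3\ell)$, the first sum is at most $D/10$ and the other two are at least $D/8$.

On this event, add reserve arms of the appropriate sign one at a time, until the total displacement is within $A$ of $-x_0$. This is possible because $D/10+|x_0|<D/8$. Then use (P1) to bring the displacement to zero, and output the result. On the complementary event, output $S^\circ$.

The output is feasible and uses only active arms. Its gap under $u$ equals its gap under $r$, which is at most $\sum_{i\text{ picked}}|r_i|+\Gamma+\delta\Gamma$. By Lemma 5, the expected gap is at most $(1+2\delta)\Gamma\le3\varepsilon$. ∎
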